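\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\checks}{\stackrel{?}{=}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GCD}{GCD}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Communication Bounds for Three-Message Certificates for the
Determinant and the Minimal Polynomial of a Black Box Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
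Dumas, Kaltofen, Thom\'e and Villard certify the determinant of an
$n\times n$ matrix with three messages and one matrix-vector product. Their
Prover commits to $2n+1$ field elements and sends $3n+1$ in all. We prove
lower bounds for three-message protocols with a public challenge and a
deterministic algebraic black box verification over~$\C$. With one product,
the commitment needs $2n-1$ elements, whatever the length of the response.
If the product is used to check a linear system, as theirs is, the Prover
must send $3n-2$ elements in all. Both bounds are attained on generic
matrices. With $k$ products, we construct a commitment of
$2\lceil n/k\rceil-1$ elements for generic matrices. This is optimal within
a factor of two, and exactly optimal among protocols that remain sound over
the dual numbers. Under this last assumption, a three-message certificate
for the minimal polynomial with one product needs a commitment of
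$\Omega(n^{4/3})$ elements, whereas four messages need only $O(n)$ elements
in all.
\end{abstract}

\section{Introduction}

Let $A\in\F^{n\times n}$ be given by a black box that applies $A$, or $A^T$,
to a vector. A \emph{Prover}, Peggy, wants to convince a \emph{Verifier},
Victor, of the determinant or the minimal polynomial of~$A$. In a
three-message certificate she sends a \emph{commitment}, he replies with a
random \emph{challenge}, and she sends a \emph{response}.

Dumas, Kaltofen, Thom\'e and Villard~\cite{DKTV} showed that one call to the
black box is enough for Victor. In their shortest determinant
protocol~\cite[Figure~1]{DKTV}, Peggy commits to two preconditioning
parameters and to two characteristic polynomials, of degrees $n$ and $n-1$.
She then responds with the solution of a linear system. Thus $2n+1$ field
elements are committed, and $3n+1$ are sent, to certify a single one. Their
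protocol for the minimal polynomial~\cite[Figure~3]{DKTV} also has linear
communication, but it opens with a fourth message, in which Victor chooses
two random projections.

We ask whether the second polynomial, the full solution vector and the
fourth message are needed. Our lower bounds hold over~$\C$, and so apply to
protocols stated over an abstract field. They assume that all of Victor's
random choices are in the challenge, and that his final check uses field
operations, zero tests and black box calls. The number of operations is not
limited, nor is the length of the challenge. Our results are the following.

\begin{itemize}
\item With one product, a determinant certificate commits to at least $2n-1$
elements (Theorem~\ref{thm:one}). If the product serves to check a linear
system, Peggy sends at least $3n-2$ elements in all
(Corollary~\ref{cor:total}). The protocol of~\cite{DKTV} is within two
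elements of the first bound and within three of the second. Both bounds are
exact for generic matrices.

\item More products do help. Over a sufficiently large field and for
even~$n$, one product by $A$ and one by $A^T$ bring Peggy's total down to
$2n-1$ for every non-singular matrix (Theorem~\ref{thm:pf}). For generic
matrices, $k$ products bring the commitment down to $2\lceil n/k\rceil-1$,
at the price of a longer response (Theorem~\ref{thm:schur}).

\item With $k$ products, the commitment has at least $\lceil n/k\rceil$
elements. It has at least $2\lceil n/k\rceil-1$ if the protocol is
\emph{sound to first order}, that is, remains sound over
$\C[\eps]/(\eps^2)$ (Theorem~\ref{thm:k}).

\item A three-message certificate for the minimal polynomial that uses one
product and is sound to first order commits to at least
$\lfloor n/3\rfloor^{4/3}$ elements (Theorem~\ref{thm:min}). The
four-message protocol of~\cite{DKTV} has both properties, so within this
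class its opening message is necessary for linear communication.
\end{itemize}

Earlier work on these certificates concerns upper bounds. The protocols
of~\cite{DKT} certify Wiedemann's sequence. Those of~\cite{DKLP} certify the
determinant from an elimination, with linear communication and a linear
number of rounds. Small fields are treated in~\cite{Eberly}, and
\cite{Dumas} is a survey. We know of no published lower bound for the
interactive certificates of~\cite{DKTV}. Some limit on the interaction is
essential, since general purpose protocols reach polylogarithmic
communication with polylogarithmically many rounds~\cite{GKR}.

Two other lines of work are close to ours. The first bounds the number of
matrix-vector products when there is no Prover~\cite{SWYZ}. Recent quantum
bounds for the determinant~\cite{Childs,ACF} use, as we do, that few products
only see directions of low rank. The second gives asymptotic tradeoffs
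between proof length and verification cost~\cite{Klauck,AW,GR}. Our bound
$\lceil n/k\rceil$ is an algebraic version of the repetition argument used
there. That argument gives neither the exact constant nor a superlinear
bound. For these we differentiate the protocol, an idea that goes back to
Abelson~\cite{Abelson}. We then use a dimension count in the style of Hopf's
lemma~\cite{Hopf}, the classical growth of secant varieties~\cite{Zak}, and
Lecouvey's linear form~\cite{Lecouvey} of a sumset argument of
Petridis~\cite{Petridis}.

Section~\ref{sec:model} fixes the model and recalls the basic certificate.
Section~\ref{sec:upper} gives the new certificates. In
Section~\ref{sec:local} we study the matrices that share a commitment. From
this we derive the bounds for the determinant in Sections~\ref{sec:one}
and~\ref{sec:k}, and the bound for the minimal polynomial in
Section~\ref{sec:min}.

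\section{Three-message certificates}\label{sec:model}

\begin{definition}\label{def:protocol}
In a \emph{$(c,d,k)$-protocol}, Peggy sends a commitment $\pi\in\F^c$, which
determines the result that she claims. Victor sends a uniformly random
challenge $r\in S^\ell$, where $S\subseteq\F$ is finite and $\ell\ge1$. Peggy
sends a response $z\in\F^d$. Victor then accepts or rejects by running, on
$(\pi,r,z)$, a finite computation tree that does not depend on~$S$. The tree
uses constants, the four field operations, zero tests and, on each path, at
most $k$ products of $A$ or $A^T$ by previously computed vectors.
\end{definition}

A challenge is \emph{answerable} for $(A,\pi)$ if some response is accepted.
Let $\F=\C$. We say that $A$ \emph{passes} $\pi$ if the answerable challenges
are Zariski dense in~$\C^\ell$. These challenges form a constructible set, so
either this set or its complement lies in a hypersurface. By the
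DeMillo-Lipton/Schwartz/Zippel lemma, Peggy's best probability of success
tends to $1$ as $|S|$ grows if $A$ passes $\pi$, and to $0$ otherwise.

The protocol is \emph{valid} on a set $\Omega$ of matrices if every
$A\in\Omega$ passes some commitment, and passes only commitments whose claim
is true for~$A$. A protocol that is complete and sound on $\Omega$, with
error at most $1/2$ for all large $S$, is therefore valid on~$\Omega$. A
protocol is \emph{valid for generic matrices} if it is valid on a non-empty
Zariski open set $\Omega\subseteq\GL_n(\C)$.

Two of our bounds need one more property. Let $\DD=\C[\eps]/(\eps^2)$. The
tree can be run with a black box for $A+\eps E$, with $\pi$ and $r$ complex
and with $z\in\DD^d$. We reject any run that divides by a non-unit or tests a
non-zero non-unit. Passing is defined as before.

\begin{definition}\label{def:first}
A protocol is \emph{sound to first order} on $\Omega$ if, whenever
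$A\in\Omega$, $E\in\C^{n\times n}$ and $A+\eps E$ passes $\pi$, the claim of
$\pi$ holds over~$\DD$. For a claimed determinant $\Delta$ this means
$\det(A+\eps E)=\Delta$. For a claimed minimal polynomial $f$ it means
$f(A+\eps E)=0$.
\end{definition}

We call \emph{basic certificate} the protocol of~\cite[Figure~1]{DKTV}
without its preconditioner and without one redundant coordinate of the
response. Up to signs and indexing, it is as follows. Let
$P=\det(\lambda I+A)$, and let $p$ be the minor of $\lambda I+A$ without its
first row and column. Peggy commits to monic polynomials $H,h$ of degrees
$n,n-1$, which should be $P,p$, and claims $\det A=H(0)$. To a challenge
$r\in S$ she responds with $x_2,\dots,x_n$. Victor checks that $\GCD(H,h)=1$
and $H(r)\ne0$. He sets $x_1=h(r)/H(r)$ and checks that $(rI+A)x=e_1$.

This is a $(2n-1,n-1,1)$-protocol. By Cramer's rule it is complete when
$\GCD(P,p)=1$. That is an open condition, and the cyclic shift matrix
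satisfies it. For soundness, an answerable challenge is a root of
\begin{equation}\label{eq:sound}
P\cdot(hP-Hp),
\end{equation}
a polynomial of degree at most $3n-2$. If this polynomial is zero, then $H$
divides $P$ by a B\'ezout relation between $H$ and $h$, and so $H=P$. The
same argument works over~$\DD$, since $P$ is monic and a polynomial over
$\DD$ with infinitely many complex roots is zero. Hence the basic certificate
is sound to first order.

\section{Shorter certificates with more products}\label{sec:upper}

We first halve the degrees of $H$ and $h$ by using Pfaffians. Let $n=2m$; for
odd $n$ one can use $\diag(A,1)$. Let $J$ be block diagonal with $m$ blocks
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Let
$\Gamma(s,t)$ be the preconditioner of~\cite{DKTV}. It has $t$ on the
diagonal, $-1$ on the superdiagonal and $s$ in position $(n,1)$, and its
determinant is $t^n+s$. Put
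\[
B=A\,\Gamma(s,t),\qquad P(\lambda)=\Pf(\lambda J+B^TJB),
\]
and let $p(\lambda)$ be the Pfaffian of $\lambda J+B^TJB$ without its first
two rows and columns. These polynomials are monic of degrees $m$ and $m-1$,
and $P(0)=\det B$. The protocol is shown in Figure~\ref{fig:pf}.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|rlcl|}
\hline
&\multicolumn{1}{c}{\itshape Prover}&\makebox[3em]{\itshape Communication}
&\multicolumn{1}{c|}{\itshape Verifier}\\
\hline
\rule{0pt}{4ex}1.&Chooses $s,t$;&$\xrightarrow{\ s,t,H,h\ }$
&Checks $t^n+s\ne0$\\
&$H=P$, $h=p$.&&and $\GCD(H,h)=1$.\\
2.&&$\xleftarrow{\quad r\quad}$&Random $r\in S$; checks $H(r)\ne0$.\\
3.&Solves&$\xrightarrow{\ x_3,\dots,x_n\ }$&Sets $x_1=0$, $x_2=h(r)/H(r)$;\\
&$(rJ+B^TJB)x=e_1$.&&$rJx+B^TJBx\checks e_1$.\\
4.&&&Returns $H(0)/(t^n+s)$.\\[1ex]
\hline
\end{tabular}
\caption{Determinant certificate with Pfaffians}\label{fig:pf}
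\end{figure}

\begin{theorem}\label{thm:pf}
Let $n=2m$ and $|\F|>n^2/2$. Figure~\ref{fig:pf} is an
$(n+1,n-2,2)$-protocol. Victor needs one product by $A$, one by $A^T$, one
polynomial GCD and $O(n)$ further operations. For every $A$, he accepts a
wrong determinant with probability at most $(3m-2)/|S|$. For every
non-singular $A$, an honest Prover fails with probability at most $m/|S|$.
\end{theorem}

\begin{proof}
The counts can be read from the figure, as $H$ and $h$ are monic. If
$P(r)\ne0$, the Pfaffian form of Cramer's rule shows that the system of
Step~3 has a unique solution, with $x_1=0$ and $x_2=p(r)/P(r)$. So answerable
challenges are again roots of~\eqref{eq:sound}. That polynomial now has
degree at most $3m-2$, and it is non-zero if $H\ne P$. This proves soundness.

For completeness we need $s,t$ with $t^n+s\ne0$ and $\GCD(P,p)=1$. We adapt
the proof of~\cite[Lemma~1]{DKTV}. Treat $s,t$ as variables. The coefficient
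of $\lambda^i$ in $P$ has total degree at most $n-2i$ in $s,t$, and
$P(0)=(t^n+s)\det A$. Suppose that $P=P_1P_2$, with both factors in
$\F[s,t][\lambda]$ and monic in~$\lambda$. The irreducible polynomial $t^n+s$
divides $P_1(0)$, say. Then $\deg_tP_1=n$, so $P_2$ is free of~$t$. Hence
$P_2$ divides the coefficient of $t^n$ in $P$, which is the non-zero constant
$\det A$. So $P_2=1$, and $P$ is irreducible over $\F(s,t)$ by Gauss's lemma.

The resultant of $P$ and $p$ is therefore non-zero. Its degree in $s,t$ is at
most $2m(m-1)$. Its product with $t^n+s$ has degree at most $n^2/2<|\F|$, so
it is non-zero at some point of~$\F^2$. With this choice Peggy fails only if
$P(r)=0$.
\end{proof}

For any $k$, we can instead reduce the dimension. Let $m=\lceil n/k\rceil$,
and pad $A$ with an identity block to order~$km$. Let $A_j$ be the leading
principal submatrix of order $jm$, and suppose that $A_1,\dots,A_{k-1}$ are
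non-singular. Let $W_1=A_1$, and let $W_j$ be the Schur complement of
$A_{j-1}$ in $A_j$ for $j\ge2$. The $m\times m$ matrix
\[
W=W_k\cdots W_2W_1
\]
has the same determinant as~$A$. Peggy and Victor run the basic certificate
on~$W$, in which Victor needs one product $Wv_0$. To provide it, Peggy
appends to her response vectors $u_j\in\F^{(j-1)m}$ such that
\begin{equation}\label{eq:schur}
A_j\begin{bmatrix}u_j\\v_{j-1}\end{bmatrix}
=\begin{bmatrix}0\\v_j\end{bmatrix},\qquad j=1,\dots,k.
\end{equation}
For each $j$ in turn, Victor computes the left side with one call to~$A$. He
checks the zero block and reads off~$v_j$.

\begin{theorem}\label{thm:schur}
Let $m=\lceil n/k\rceil$. The above is a
$\bigl(2m-1,\,m-1+m\binom k2,\,k\bigr)$-protocol for the determinant.
Over~$\C$, it is valid and sound to first order on a non-empty Zariski open
set of matrices.
\end{theorem}

\begin{proof}
Since $A_{j-1}$ is invertible, exactly one $u_j$ produces the zero block
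in~\eqref{eq:schur}, and then $v_j=W_jv_{j-1}$. This holds over $\DD$ as
well. Hence $v_k=Wv_0$ in every accepted run, and the protocol inherits the
properties of the basic certificate for~$W$. We require that the $A_j$ be
invertible and that the two polynomials of $W$ be coprime. These conditions
are open. They hold for $\diag(Z,I_{n-m})$, where $Z$ is the cyclic shift of
order~$m$.
\end{proof}

\begin{remark}[Matrices that are not generic]
Soundness in Theorem~\ref{thm:schur} relies on the promise that
$A_1,\dots,A_{k-1}$ are non-singular. Victor can check the promise with $k-1$
more products. As in~\cite{DK}, he adds random vectors $b_j$ to the challenge
and asks for solutions of $A_jy_j=b_j$.

Over a large enough field, Peggy can also meet the promise for every
non-singular~$A$. She commits to one more element $\theta$ and replaces the
padded $A$ by $AV$, where $V=[\theta^{ij}]_{i,j\ge1}$. The argument is that
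of~\cite{GabizonRaz}. The Cauchy-Binet expansion of the $j$-th leading minor
of $AV$ has one non-zero term for each column basis $i_1<\dots<i_j$ of the
first $j$ rows of~$A$. That term has degree $\sum_aa\,i_a$ in~$\theta$. Only
the componentwise largest basis reaches the top degree, so the minor is a
non-zero polynomial. Finally, $W$ can be preconditioned by $\Gamma(s,t)$ as
in~\cite{DKTV}. So $2k-1$ products and a commitment of $2\lceil n/k\rceil+2$
elements suffice for all non-singular matrices, with no promise.
\end{remark}

\section{The matrices that share a commitment}\label{sec:local}

From now on $\F=\C$. Open sets are Euclidean unless we say otherwise.
Orthogonality refers to the bilinear forms $y^Tx$ on vectors and
$\langle\nu,E\rangle=\operatorname{tr}(\nu^TE)$ on matrices. Thus
$\langle yx^T,E\rangle=y^TEx$, and the gradient of the determinant at $A$ is
$\det(A)A^{-T}$.

\begin{lemma}\label{lem:local}
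Let $\cM\subseteq\C^{n\times n}$ be a smooth irreducible locally closed
variety on which a $(c,d,k)$-protocol is valid. There exist a commitment
$\pi$, a connected complex submanifold $C\subseteq\cM$ of codimension at most
$c$, an open ball $R\subseteq\C^\ell$ and a holomorphic map
$z\colon C\times R\to\C^d$ with the following property. For all
$(A,r)\in C\times R$, Victor accepts $(\pi,r,z(A,r))$ with black box $A$, and
he does so along one fixed path of his tree.
\end{lemma}

\begin{proof}
The pairs $(A,\pi)$ such that $A\in\cM$ passes $\pi$ form a constructible
set, by Chevalley's theorem and the constructibility of fibre dimension. This
set projects onto~$\cM$. So for some $\pi$, the matrices that pass $\pi$
include a smooth irreducible variety $C_0$ of dimension at least
$\dim\cM-c$.

The answerable pairs $(A,r)$ are Zariski dense in $C_0\times\C^\ell$, and the
tree has finitely many paths. Hence some irreducible variety of triples
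$(A,r,z)$, all following the same accepting path, dominates
$C_0\times\C^\ell$. In characteristic zero a dominant map is a submersion at
a general point. It thus has a local holomorphic section.
\end{proof}

We fix these data. The vectors $x_i(A,r)$ that Victor submits to the black
box are holomorphic on $C\times R$. Let $L(A,r)$ be the space of matrices $E$
such that $Ex_i=0$ for each call to $A$, and $E^Tx_i=0$ for each call
to~$A^T$. Every element of $L(A,r)^\perp$ is a sum of at most $k$ matrices of
rank one.

Adding an element of $L(A,r)$ to $A$ changes no answer of the black box. So
Peggy may, for each challenge, use the response of a different matrix of~$C$:
\begin{equation}\label{eq:cheat}
\text{if $B-A\in L(A,r)$ for some $A\in C$, then $r$ is answerable for
$(B,\pi)$.}
\end{equation}
If this applies to all $r$ in a non-empty open set, then $B$ passes~$\pi$.

Let $T(A)$ be the tangent space of $C$ at $A$, and put
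\[
N(A)=T(A)^\perp,\qquad N_r(A)=N(A)\cap L(A,r)^\perp,\qquad
N'(A)=\sum_{r\in R}N_r(A).
\]
We omit $A$ when it is fixed. After shrinking $C$ and $R$, the spaces $L$ and
$N_r$ have constant dimensions and holomorphic bases on $C\times R$. So for
fixed $A$, with $q=\dim N_r$, there is a holomorphic map
\begin{equation}\label{eq:nu}
\nu\colon R\times\C^q\longrightarrow N',
\end{equation}
linear in its second argument, whose values have rank at most $k$ and
span~$N'$.

\begin{lemma}\label{lem:dual}
If $A\in C$ and $E\perp N'(A)$, then $A+\eps E$ passes $\pi$.
\end{lemma}

\begin{proof}
Let $r\in R$. Since $N_r^\perp=T+L$, we can write $E=E_1+E_2$ with $E_1\in T$
and $E_2\in L$. Take a holomorphic arc $A(t)=A+tE_1+\cdots$ in~$C$. The runs
with black box $A(t)$ and response $z(A(t),r)$ all follow the same path. So
each tested value is either identically zero in $t$ or non-zero at $t=0$, and
each divisor is non-zero at $t=0$. Reduction modulo $t^2$ gives an accepting
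run for $A+\eps E_1$. Adding $\eps E_2$ changes no answer of the black box in
this run.
\end{proof}

\section{A lower bound for the determinant with one product}\label{sec:one}

With one product, $N'$ is spanned by matrices $yx^T$. If the vectors $x$ and
the vectors $y$ both span $\C^n$, a short count gives $\dim N'\ge2n-1$. The
main work is to show that otherwise, with a shorter commitment, Peggy can
cheat on an actual complex matrix. No first order assumption is made here.

\begin{theorem}\label{thm:one}
Every $(c,d,1)$-protocol for the determinant over $\C$ that is valid for
generic matrices has $c\ge2n-1$.
\end{theorem}

\begin{proof}
Apply Section~\ref{sec:local} with $\cM=\Omega$, so that $\dim N\le c$. By
transposing if needed, we may assume that the call on the fixed path is to
$A$. Let $x_r=x(A,r)$ be its argument, with $x_r=0$ if there is no call.
Suppose that $c\le2n-2$.

\medskip\noindent\emph{Step 1: for each $A\in C$, the vectors $x_r$ span
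$\C^n$.} Otherwise some $b\ne0$ is orthogonal to all of them.
By~\eqref{eq:cheat}, $A+ab^T$ passes $\pi$ for every $a$, and it lies in
$\Omega$ for small~$a$. But
\begin{equation}\label{eq:rankone}
\det(A+ab^T)=\det(A)\,(1+b^TA^{-1}a)
\end{equation}
is not constant in $a$, which contradicts validity.

As $\dim L$ is constant, $x$ vanishes nowhere. We can thus write
$N_r=Y_rx_r^T$, where $Y_r=(Tx_r)^\perp\subseteq\C^n$ has constant dimension
and varies holomorphically. Define, for each $A\in C$,
\[
Y=\sum_{r\in R}Y_r,\qquad K=Y^\perp,\qquad
\cK=\{E: E\,\C^n\subseteq K\},\qquad \cD=T\cap\cK .
\]
Near a point where $e=\dim Y$ is largest, $Y$ is the sum of finitely many
fixed $Y_{r_i}$. After shrinking $C$, we may therefore assume that $Y$ and
$\cD$ are holomorphic vector bundles on~$C$. We will show that at every
$A\in C$:
\begin{itemize}
\item[(a)] $K\ne0$, and $\cD x_r=K$ for some $r\in R$;
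\item[(b)] the differential of the map $A\mapsto Y(A)$ vanishes on $\cD$.
\end{itemize}
If $e=0$, then $\cD=T$ and $Tx_r=\C^n=K$, so both statements hold. In Steps~2
and~3 we assume $e\ge1$, so that every $Y_r$ is non-zero, and we fix~$A$.

\medskip\noindent\emph{Step 2: proof of \textup{(a)}.} Choose
$r_1,\dots,r_{n-1}$ such that the $x_{r_i}$ are independent, and choose
$b\ne0$ orthogonal to these vectors. Consider the map $\nu\mapsto\nu b$
on~$N'$. Its kernel contains the direct sum of the $N_{r_i}$, of dimension at
least $n-1$. Its image contains $Y_r$ whenever $x_r^Tb\ne0$. Such $r$ are
dense in $R$ by Step~1, so the image is~$Y$. Hence $\dim N'\ge n-1+e$.

Let $\cS_0$ be the space of linear forms on $\cK$ that vanish on~$\cD$. These
forms are the restrictions to $\cK$ of the elements of $N$, and $N'$
restricts to zero. Therefore
\begin{equation}\label{eq:small}
\dim\cS_0\le c-\dim N'\le n-1-e .
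\end{equation}
In particular $e<n$, so $K\ne0$.

Let $\cS\supseteq\cS_0$ be any space of linear forms on $\cK$ with
$\dim\cS<n$. Call $r$ \emph{good for $\cS$} if $\cS$ contains no non-zero
form of the shape $E\mapsto a^TEx_r$. Non-zero forms of this shape are
independent when their vectors $x_r$ are independent. So the $x_r$ for which
$r$ is not good lie in a hyperplane. By Step~1, the good $r$ are dense
in~$R$. If $r$ is good, then $\cD x_r=K$: a vector $a$ orthogonal to
$\cD x_r$ but not to $K$ would give a non-zero form in~$\cS_0$. Taking
$\cS=\cS_0$ proves~(a).

\medskip\noindent\emph{Step 3: proof of \textup{(b)}.} Fix $\kappa\in K$. For
a local holomorphic section $y$ of $Y$, consider the linear form
\[
\beta_y\colon\cD\to\C,\qquad E\mapsto\kappa^T\partial_Ey ,
\]
where $\partial_E$ is the derivative at $A$ in the direction~$E$. Expanding
$y$ in a local basis of $Y$, and using $\kappa\perp Y(A)$, shows that
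$\beta_y$ depends only on $y(A)$, and does so linearly. We must prove that
all $\beta_y$ are zero.

Let $\cS$ be the space of linear forms on $\cK$ whose restriction to $\cD$ is
some~$\beta_y$. It contains $\cS_0$, and $\dim\cS\le\dim\cS_0+e<n$
by~\eqref{eq:small}. Let $r$ be good for $\cS$, and let $y$ be a local
section of $Y_r$. The differential form $y^T(dA)\,x_r$ vanishes on $C$, and
so does its exterior derivative. That is, for $E,F\in T$,
\[
(\partial_Ey)^TFx_r+y^TF\,\partial_Ex_r
=(\partial_Fy)^TEx_r+y^TE\,\partial_Fx_r .
\]
If $E,F\in\cD$, then $y^TE=y^TF=0$. As $r$ is good, we can fix $F\in\cD$ with
$Fx_r=\kappa$. The identity becomes
\[
\beta_y(E)=(\partial_Fy)^TEx_r\qquad\text{for all }E\in\cD .
\]
So the form $E\mapsto(\partial_Fy)^TEx_r$ on $\cK$ belongs to~$\cS$. It is
zero because $r$ is good. Thus $\beta_y=0$ whenever $y(A)\in Y_r$ with $r$
good. These spaces $Y_r$ span $Y$, since the good $r$ are dense. As
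$\kappa\in K$ was arbitrary, (b) follows.

\medskip\noindent\emph{Step 4: a cheating strategy.} Fix $A_0\in C$, write
$K_0,\cK_0,\cD_0$ for the spaces at $A_0$, and take $r_0$ as in~(a). Let
$\xi_1,\dots,\xi_j$ be holomorphic vector fields that form a basis of $\cD$
near~$A_0$. For small $t\in\C^j$, let $\phi(t)\in C$ be the image of $A_0$
under the time one flow of $\sum_it_i\xi_i$. The differential of $\phi$ at
$0$ has image~$\cD_0$. By~(b), $Y$ is constant along each trajectory, so the
velocity stays in~$\cK_0$. Hence $\phi(t)\in A_0+\cK_0$.

For $B\in A_0+\cK_0$ we can therefore define
\[
\Psi(t,B,r)=\bigl(B-\phi(t)\bigr)\,x(\phi(t),r)\in K_0 .
\]
This map vanishes at $(0,A_0,r_0)$. There its differential in $t$ has image
$\cD_0x_{r_0}=K_0$. By the implicit function theorem, $\Psi(t,B,r)=0$ has a
solution $t$ for all $(B,r)$ near $(A_0,r_0)$. By~\eqref{eq:cheat}, every
$B\in A_0+\cK_0$ near $A_0$ passes~$\pi$. These matrices lie in $\Omega$, so
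they all have the same determinant. They include $A_0+\kappa b^T$ for a fixed
non-zero $\kappa\in K_0$ and all small~$b$. This
contradicts~\eqref{eq:rankone}.
\end{proof}

We say that Victor \emph{checks a linear system} if he computes vectors $x,b$
from $(\pi,r,z)$ alone, makes the single call $Ax$, and rejects unless
$Ax=b$. The determinant protocols of~\cite{DKTV} are of this kind.

\begin{corollary}\label{cor:total}
Under the assumptions of Theorem~\ref{thm:one}, if Victor checks a linear
system, then $c\ge n(n-d)$ and $c+d\ge3n-2$.
\end{corollary}

\begin{proof}
Fix $r\in R$. On the fixed path, $x$ and $b$ are rational functions of~$z$.
Differentiating $Ax=b$ along $E\in T$ gives
\[
Ex=\Bigl(\frac{\partial b}{\partial z}
-A\frac{\partial x}{\partial z}\Bigr)\partial_Ez .
\]
So $\dim Tx_r\le d$, and $\dim Y_r\ge n-d$. Step~1 above did not use the
bound on $c$, and it provides $n$ challenges with independent
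vectors~$x_{r_i}$. The sum of the spaces $Y_{r_i}x_{r_i}^T\subseteq N$ is
direct. Hence $c\ge n(n-d)$.

If $d\le n-2$, this gives $c+d\ge n+(n-1)(n-d)\ge3n-2$. If $d\ge n-1$, then
$c+d\ge3n-2$ by Theorem~\ref{thm:one}.
\end{proof}

The basic certificate has $c=2n-1$ and $c+d=3n-2$. So neither bound can be
raised for generic matrices.

\section{A lower bound for the determinant with $k$ products}\label{sec:k}

\begin{theorem}\label{thm:k}
Let $k\ge1$, and let a $(c,d,k)$-protocol for the determinant over $\C$ be
valid on a non-empty Zariski open set $\Omega\subseteq\GL_n(\C)$. Then
$c\ge\lceil n/k\rceil$. If the protocol is also sound to first order on
$\Omega$, then $c\ge2\lceil n/k\rceil-1$.
\end{theorem}

\begin{proof}
Apply Section~\ref{sec:local} with $\cM=\Omega$, and let $\Delta$ be the
claim of~$\pi$.

For the first bound, put $s=\lceil n/k\rceil-1$, so that $sk<n$. Consider the
tuples $(B,r_1,\dots,r_s)$ such that $B\in\Omega$, $\det B\ne\Delta$, and
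each $r_i$ is answerable for $(B,\pi)$. No such $B$ passes $\pi$, so the
tuples form a constructible set of dimension at most $n^2+s(\ell-1)$. We can
thus fix $r_1,\dots,r_s\in R$ such that the set $Z$ of corresponding matrices
$B$ has dimension at most $n^2-s$.

Let $A\in C$ and $L_0=\bigcap_iL(A,r_i)$. The elements of $L_0^\perp$ have
rank at most $sk<n$, so $A^{-T}\notin L_0^\perp$. Hence the determinant is
not constant on $A+L_0$. By~\eqref{eq:cheat}, $A$ lies in the closure
$\overline Z$. It does not lie in $Z$, because $\det A=\Delta$. So
$C\subseteq\overline Z\setminus Z$. Since $Z$ is constructible,
$n^2-c\le\dim C<\dim Z\le n^2-s$. This gives $c\ge s+1$.

For the second bound, fix $A\in C$. By Lemma~\ref{lem:dual} and soundness to
first order, every $E\perp N'$ is orthogonal to $A^{-T}$. Hence
$A^{-T}\in N'$.

Let $U$ be a proper subspace of $N'$, and let $\bar\nu$ be the
map~\eqref{eq:nu} taken modulo~$U$. We claim that its differential has rank
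at least $\min(2,\dim N'/U)$ at some point. By linearity in the second
argument, the image of the differential contains the value of~$\bar\nu$. So
the rank is at least one wherever $\bar\nu\ne0$. If the rank never exceeds
one, then near such a point all derivatives of $\bar\nu$ are proportional to
$\bar\nu$, and its values lie on one line. By the identity theorem all its
values lie on that line. They span $N'/U$, so $\dim N'/U=1$. The claim
follows.

Now put $j=\lceil c/2\rceil$. As $\dim N'\le c$, the claim lets us choose
points $p_1,\dots,p_j$, one after another, at which the images of the
differential of $\nu$ add up to~$N'$. The map $\nu(p_1)+\dots+\nu(p_j)$ is a
submersion there. So the matrices in a non-empty open subset of $N'$ have
rank at most $jk$, and then so do all matrices of~$N'$. Since $A^{-T}\in N'$,
we get $\lceil c/2\rceil\ge\lceil n/k\rceil$.
\end{proof}

By Theorem~\ref{thm:schur}, the second bound is attained for all $n$ and~$k$.

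\section{A lower bound for the minimal polynomial}\label{sec:min}

When the minimal polynomial has degree $n$, Peggy can choose the projections
herself~\cite[Section~6]{DKTV}, and three messages of linear size suffice.
We show that the situation changes for matrices with three eigenvalues of
high multiplicity.

For finite dimensional subspaces $U,V$ of a commutative $\C$-algebra, write
$UV$ for the span of the products $uv$, and $|U|$ for the dimension of~$U$.
The next lemma is the linear analogue of Ruzsa's triangle inequality for
sums. Its proof is that of~\cite{Petridis,Lecouvey}, which we include for
completeness.

\begin{lemma}\label{lem:ruzsa}
If the algebra is an integral domain and $U,V,Z$ are non-zero, then
$|Z|\,|UV|\le|UZ|\,|VZ|$.
\end{lemma}

\begin{proof}
Choose a non-zero subspace $Z'\subseteq Z$ that minimizes
$\gamma=|UZ'|/|Z'|$. Let $v_1,v_2,\dots$ be a basis of $V$, let $V_i$ be the
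span of its first $i$ elements, and put
$Z_i=\{z\in Z':zv_i\in Z'V_{i-1}\}$. Then
$|Z'V_i|-|Z'V_{i-1}|=|Z'|-|Z_i|$. The space $UZ_iv_i$ lies in both $UZ'v_i$
and $UZ'V_{i-1}$. So, by the minimality of~$\gamma$,
\[
|UZ'V_i|-|UZ'V_{i-1}|\le|UZ'|-|UZ_i|\le\gamma\,(|Z'|-|Z_i|).
\]
Summing over $i$ gives
$|UV|\le|UZ'V|\le\gamma\,|Z'V|\le|UZ|\,|VZ|/|Z|$.
\end{proof}

Let $n=n_1+n_2+n_3$, with each $n_i\ge\lfloor n/3\rfloor\ge1$. Let $\cM$ be
the similarity class of $\diag(I_{n_1},2I_{n_2},3I_{n_3})$. Its elements have
the minimal polynomial $f=(\lambda-1)(\lambda-2)(\lambda-3)$.

\begin{theorem}\label{thm:min}
Every $(c,d,1)$-protocol for the minimal polynomial over $\C$ that is valid
and sound to first order on $\cM$ has $c\ge\lfloor n/3\rfloor^{4/3}$.
\end{theorem}

\begin{proof}
Apply Section~\ref{sec:local} to $\cM$ and fix $A\in C$. The claim of $\pi$
is~$f$. As there is at most one call, to $A$ or to $A^T$, the
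map~\eqref{eq:nu} has the form $\nu=yx^T$ with $x,y$ holomorphic on
$R\times\C^q$. A change of basis $E\mapsto Q^{-1}EQ$, $x\mapsto Q^{-1}x$,
$y\mapsto Q^Ty$ preserves $y^TEx$. We may thus assume that
$A=\diag(I_{n_1},2I_{n_2},3I_{n_3})$, and we cut matrices and vectors into
the corresponding blocks. We have
\[
f(A+\eps E)=\eps\,\diag\bigl(f'(1)E_{11},\,f'(2)E_{22},\,f'(3)E_{33}\bigr).
\]
By Lemma~\ref{lem:dual} and soundness to first order, every $E\perp N'$ has
zero diagonal blocks. So $N'$ contains all block diagonal matrices. On the
other hand, $\cM$ has codimension $\sum_in_i^2$, so
$\dim N'\le\dim N\le c+\sum_in_i^2$. Hence the projection of $N'$ onto the
off-diagonal blocks has dimension at most~$c$.

The holomorphic functions on the connected manifold $R\times\C^q$ form an
integral domain. In it, let $X_i$ be the span of the coordinates of $x$ in
block $i$, and let $Y_i$ be the span of those of~$y$. The values of $\nu$
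span $N'$, and row rank equals column rank. So $|Y_iX_j|$ is the dimension of
the projection of $N'$ onto block $(i,j)$. Therefore
\[
|Y_iX_i|=n_i^2,\qquad |X_i|=|Y_i|=n_i,\qquad |Y_iX_j|\le c\quad(i\ne j),
\]
where the second statement follows from the first. Two applications of
Lemma~\ref{lem:ruzsa} give
\[
|X_2|\,|Y_1X_1|\le|Y_1X_2|\,|X_1X_2|,\qquad
|Y_3|\,|X_1X_2|\le|Y_3X_1|\,|Y_3X_2| .
\]
Together they yield $n_1^2n_2n_3\le c^3$.
\end{proof}

\begin{remark}[Three messages against four]
The protocol of~\cite[Figure~3]{DKTV} uses one product and $O(n)$ elements,
and its random value $r_0$ can be made public together with~$r_1$. It is also
sound to first order. Indeed, let $B=A+\eps E$, and let $u,v$ be Victor's
projections. If Peggy claims $f$ and can answer infinitely many $r_1$, then
$f(\lambda)\,u^T(\lambda I-B)^{-1}v$ is a polynomial. Its coefficient of
$\lambda^{-1}$, which is $u^Tf(B)v$, is then zero. If this holds for a
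Zariski dense set of pairs $(u,v)$, then $f(B)=0$. So the gap between $O(n)$
and $\Omega(n^{4/3})$ is due to the opening message alone.
\end{remark}

Table~\ref{tab:recap} collects the bounds for the determinant.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c||c|c|}
\hline
Products&Further assumption&Measure&Lower bound&Upper bound\\
\hline\hline
$1$&none&$c$&$2n-1$&$2n-1$\\
$1$&checks a linear system&$c+d$&$3n-2$&$3n-2$\\
\hline
$k$&none&$c$&$\lceil n/k\rceil$&$2\lceil n/k\rceil-1$\\
$k$&sound to first order&$c$&$2\lceil n/k\rceil-1$&$2\lceil n/k\rceil-1$\\
\hline
\end{tabular}
\caption{Three-message certificates for the determinant of generic matrices
over $\C$, with commitment length $c$ and response length~$d$. The upper
bounds in the first two rows come from~\cite{DKTV}.}\label{tab:recap}
\end{table}

\begin{remark}[What is not covered]
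We do not know whether the total $3n-2$ holds for every use of a single
product, nor whether soundness to first order can be dropped from
Theorems~\ref{thm:k} and~\ref{thm:min}. For the minimal polynomial we have no
matching upper bound, and no superlinear bound with two or more products. Our
lower bounds count field elements in characteristic zero. They do not apply
to protocols that rely on the bit representation of a finite field, on
private random choices, or on cryptographic assumptions.
\end{remark}

\end{document}
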